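# Multi-label Multiple Kernel Learning by Tiered Search: The Quantum Query Complexity of Minimizing the Worst of $m$ Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax form of multi-label multiple kernel learning (ML-MKL) seeks one kernel combination that minimizes the largest of $m$ SVM objectives. It was proposed in order to make training sublinear in $m$. We show that this is impossible for classical algorithms that access the classes through SVM calls, and we study quantum algorithms, which may call the solver on a superposition of classes. Our main result applies to general convex losses. If online linear optimization over the domain reaches average regret $\varepsilon$ in $D$ rounds, then the worst of $m$ losses can be minimized to accuracy $O(\varepsilon)$ with $\tilde O(\sqrt{mD}+D)$ quantum calls. For 1-Lipschitz losses on the Euclidean unit ball this gives $\tilde O(\sqrt m/\varepsilon+1/\varepsilon^2)$, which we prove optimal up to logarithmic factors for every $m$, when $\varepsilon$ is small and the dimension is large. The previous bounds were $\tilde O(\sqrt m\,\varepsilon^{-5/3}+\varepsilon^{-8/3})$ and $\tilde\Omega(\sqrt m\,\varepsilon^{-2/3}+\varepsilon^{-2})$. For ML-MKL with $s\le m$ base kernels and any fixed relative error of at most $1/10$, we show that $\tilde\Theta(\sqrt{ms})$ quantum SVM calls are necessary and sufficient.

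## 1 Introduction

Multiple kernel learning combines several similarity measures into one, usually by calling an SVM solver repeatedly [2, 3]. When $m$ classes share the combination and their objectives are summed [4], each iteration trains $m$ SVMs. Bucak, Jin and Jain [1] proposed to minimize the objective of the worst class instead, training one sampled class per iteration. They stated an error bound of order $m^{1/3}\sqrt{(\ln m)/T}$ after $T$ SVM calls. That bound uses the value $m^{2/3}$ for a smoothing parameter that must be a probability. It cannot be repaired, since Section 3 shows that every classical algorithm needs $\Omega(m)$ calls. The question behind it remains: how few calls suffice to optimize for the worst of $m$ classes?

This question has since been studied for general convex losses [5]. For 1-Lipschitz losses on the unit ball, the classical answer is $\tilde\Theta(m\varepsilon^{-2/3}+\varepsilon^{-2})$ [6, 7]. Smooth losses on the simplex are treated in [8]. When losses can only be sampled, as in group distributionally robust optimization, the answer is $\Theta(m/\varepsilon^2)$ [9].

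Sublinear dependence on $m$ becomes possible with quantum search. The direct approach searches for a bad class at every step of a classical method. It costs $\tilde O(\sqrt m/\varepsilon^2)$ calls with gradient steps, as in the quantum perceptron [10], and $\tilde O(s\sqrt m)$ calls with cutting planes in dimension $s$ [13]. Wang, Zhang and Li [11] obtained $\tilde O(\sqrt m\,\varepsilon^{-5/3}+\varepsilon^{-8/3})$ and proved a lower bound of $\tilde\Omega(\sqrt m\,\varepsilon^{-2/3})$. They asked whether this gap can be closed and whether smoothness helps. For a single loss, $\Omega(\varepsilon^{-2})$ calls are necessary [12].

We close the gap by improving both bounds. The table lists our quantum results. In it, $G$ bounds the partial derivatives of the SVM objectives, and $\tilde O$ hides logarithmic factors.

| Problem | Search at every step | This paper | Optimal up to logarithms when |
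|---|---|---|---|
| 1-Lipschitz losses on the unit ball | $\tilde O(\sqrt m/\varepsilon^2)$ | $\tilde O(\sqrt m/\varepsilon+1/\varepsilon^2)$ | the dimension is large |
| The same with bounded, sampled losses | $\tilde O(\sqrt m/\varepsilon^3)$ | $\tilde O(\sqrt m/\varepsilon^2+1/\varepsilon^3)$ | $m$ and the dimension are at least $1/\varepsilon^2$ |
| ML-MKL, additive error $\varepsilon$ | $\tilde O(\sqrt m\,G^2/\varepsilon^2)$ | $\tilde O(\sqrt m\,G/\varepsilon+G^2/\varepsilon^2)$ | $m,s\ge G^2/\varepsilon^2$ |
| ML-MKL, relative error $\rho$ | $\tilde O(s\sqrt m)$ | $\tilde O(\sqrt{ms/\rho}+s/\rho)$ | $m\ge s$ and $\rho\le 1/10$ is fixed |

The lower bounds assume that $\varepsilon$, or $\varepsilon/G$, is below a small constant. Our hard instances for the first row are affine, so smoothness does not help when $m\ge1/\varepsilon^2$.

All four upper bounds come from one algorithm, which wraps an arbitrary online learner. With random sampling in place of quantum search, it also attains the optimal classical rate of [6, 7], without their acceleration machinery.

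Several ingredients have precedents. Online learners were used for the maximal loss in [5]. Giving more attention to constraints that have been violated goes back to Clarkson [15], and averaging points that rarely violate any given constraint appears in [14]. Our schedule handles large batches rarely and small batches often, like the lazy updates of [16]. The lower bound adapts the block construction used for linear programs in [22, 13]. What is new is a system of tiers and quotas under which the learner's $D$ updates together cost only about $\sqrt D$ full searches.

Section 2 presents the algorithm and its analysis. Section 3 proves the lower bounds, and Section 4 concludes. All results count oracle calls, and we report no experiments.

## 2 Multi-label Multiple Kernel Learning (ML-MKL)

There are $n$ training examples, label vectors $\mathbf y^1,\dots,\mathbf y^m\in\{-1,+1\}^n$, and positive semidefinite kernel matrices $\mathbf K^1,\dots,\mathbf K^s$ with $s\ge2$. Let $\mathcal P$ be the probability simplex in $\mathbb R^s$, and let $\mathbf K(\mathbf p)=\sum_a p_a\mathbf K^a$. As in [1], the objective of class $k$ is

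$$H_k(\mathbf p)=\max_{\boldsymbol\alpha\in[0,C]^n}\ \boldsymbol\alpha^\top\mathbf 1-\tfrac12(\boldsymbol\alpha\circ\mathbf y^k)^\top\mathbf K(\mathbf p)(\boldsymbol\alpha\circ\mathbf y^k).\tag{1}$$

This function is convex and positive. An *SVM call* at $(k,\mathbf p)$ returns $H_k(\mathbf p)$ and the subgradient $-\mathbf u$, where

$$u_a=\tfrac12(\boldsymbol\alpha\circ\mathbf y^k)^\top\mathbf K^a(\boldsymbol\alpha\circ\mathbf y^k)\ge0$$

for a maximizer $\boldsymbol\alpha$. We write $G$ for a known upper bound on these numbers. One can always take $G=\frac12nC^2\max_a\lambda_{\max}(\mathbf K^a)$.

Minimizing $\max_kH_k$ over $\mathcal P$ is an instance of

$$\mathrm{OPT}=\min_{x\in X}F(x),\qquad F(x)=\max_{1\le k\le m}f_k(x),\tag{2}$$

where $X$ is compact and convex and each $f_k$ is convex and continuous. A *call* at $(k,x)$ returns $f_k(x)$ and a subgradient. A quantum algorithm may apply the corresponding unitary, or its inverse, in superposition. As in [11], we idealize real arithmetic. Our algorithms put only indices in superposition, and every point $x$ is classical. For ML-MKL, a quantum call means running the solver reversibly with quantum access to the labels.

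### 2.1 A Tiered Search Framework

Fix a target value $v$ and a tolerance $\varepsilon>0$. We first solve a decision problem: either find a point with $F\le v+4\varepsilon$, or report that $\mathrm{OPT}>v$. We call $f_k(x)-v$ the *excess* of class $k$ at $x$.

**Learners.** A learner holds a point $x\in X$. On receiving a *correction* $(k,w)$ with weight $w\ge1$, it makes one subgradient call at $(k,x)$ and may move. The correction is *valid* if the excess of $k$ at $x$ is greater than $w\varepsilon$.

The learner has *budget* $D\in\mathbb N$ if, whenever $\mathrm{OPT}\le v$, every sequence of valid corrections has total weight less than $D$. For a randomized learner, we require this with probability at least $1-\delta$ against any adaptive choice of corrections. Section 2.3 constructs learners from regret bounds.

**The idea.** Our output will be an average of points. A class may therefore have excess $2^j\varepsilon$ at about a $2^{-j}$ fraction of them, so it suffices to look for such classes about $2^j$ times. There are two cases.

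- If fewer than $D/4^j$ classes have this excess, quantum search lists them at cost $\sqrt{mD}/2^j$.
- If more do, it finds one at cost $2^j\sqrt{m/D}$, and the resulting correction uses $2^j$ of the budget.

Either case costs about $\sqrt{mD}$ in total. It remains to stop a listed class from having large excess again and again. We do so by moving it to a higher tier, where the quotas are stricter. Higher tiers hold fewer classes, which pays for the stricter quotas.

**Tests.** Let $R=2^J$ be a parameter, where $J\ge0$ is an integer. Let $L=\lceil c\ln(2mDR/\delta)\rceil$ for a large absolute constant $c$, so that in particular $J\le L$. Put $\theta_j=2^j\varepsilon$ for $0\le j\le J$.

For function values we need only an *estimator*: a subroutine, usable in superposition over $k$, that returns $f_k(x)$ within $\varepsilon$ with probability at least $2/3$. The *level-$j$ test* takes the median of $O(L)$ estimates and accepts if it exceeds $v+2\theta_j$. Since $\theta_j\ge\varepsilon$, its acceptance probability $q_k$ satisfies

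$$q_k\ge1-e^{-L}\ \text{ if }f_k(x)-v>3\theta_j,\qquad q_k\le e^{-L}\ \text{ if }f_k(x)-v\le\theta_j.\tag{3}$$

For a set $S$ of classes, write $q(S)=\sum_{k\in S}q_k$.

**Proposition 1.** *Let $r$ be a power of two. There are procedures with the following properties.*

1. *$\mathrm{Find}(S,j,r)$ uses $O(L(1+\sqrt{|S|/r}))$ tests and returns a class or nothing. If $q(S)\ge r/2$, it returns a class with probability at least $1-e^{-L}$. It returns any given class $k$ with probability $O(Lq_k)$.*
2. *$\mathrm{List}(S,j,r)$ uses $O(L^2(r+\sqrt{|S|r}))$ tests and returns at most $8Lr$ classes of $S$. If $q(S)<r/2$, each $k\in S$ with $q_k\ge1/2$ is returned with probability at least $1-e^{-L}$.*

*Classical procedures with the same guarantees use $O(L(1+|S|/r))$ and $O(L^2(r+|S|\log 2r))$ tests, respectively.*

*Proof.* Assume that $S$ is nonempty. Testing a uniformly random class of $S$ accepts with probability $q(S)/|S|=\sin^2\phi$. After $\tau$ steps of amplitude amplification [18], the acceptance probability is $\sin^2((2\tau+1)\phi)$. Conditional on acceptance, the measured class is $k$ with probability $q_k/q(S)$.

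Let $M=\lceil\sqrt{2|S|/r}\rceil$. Find makes $4L$ trials with $\tau=0$ and $4L$ trials with $\tau$ uniform in $\{0,\dots,M-1\}$. It returns the first accepted class.

Suppose that $q(S)\ge r/2$. If $\sin^2\phi>3/4$, the trials with $\tau=0$ suffice. Otherwise $M\ge1/\sin\phi\ge1/\sin2\phi$, so each randomized trial accepts with probability at least $1/4$ [17, Lemma 2]. This proves the success guarantee. Whatever the value of $q(S)$, one trial returns $k$ with probability at most $(2M)^2q_k/|S|=O(q_k)$.

For each $r'=1,2,4,\dots,r$, List runs $\mathrm{Find}(S,j,r')$ a total of $4Lr'$ times. It returns everything found. The size and cost bounds are geometric sums. If $q_k\ge1/2$ and $q(S)<r/2$, one of these values satisfies $r'/2\le q(S)<r'$. Each run with that value returns $k$ with probability at least $1/(4r')$. Hence $k$ is missed with probability at most $e^{-L}$.

The classical Find tests $\lceil2L|S|/r\rceil$ independent uniform classes and returns the first accepted one. The classical List is built from it in the same way. ∎

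Algorithm 1 keeps the classes in tiers $S_0,\dots,S_J$. For $i+j\le J$, tier $i$ has the *quota* $r_{ij}=4^{J-i-j}$ at level $j$.

---

**Algorithm 1** Tiered Search

1. **Input:** target $v$, tolerance $\varepsilon$, parameter $R=2^J$, and a learner with budget $D$.
2. **Initialization:** $S_0=\{1,\dots,m\}$, $S_1=\dots=S_J=\emptyset$, and $T=24LR$.
3. **For** $t=1,\dots,T$:
   - **Check.** Work at the learner's current point. For $j=0,\dots,J$ in increasing order, run $\mathrm{Find}(S_i,j,r_{ij})$ for every $i\le J-j$. As soon as a class $k$ is returned, send the correction $(k,2^j)$. If the total weight sent since the start is at least $D$, stop and report $\mathrm{OPT}>v$. Otherwise restart the check.
   - **Record.** Once a complete check returns nothing, let $x_t$ be the learner's point.
   - **Sweep.** Draw $j_t\in\{0,\dots,J\}$ independently, with $\Pr(j_t\le j)=2^{j-J}$. At $x_t$, run $\mathrm{List}(S_i,j_t,r_{i,j_t})$ for every $i<J-j_t$. Then move each listed class up one tier.
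4. **Return** $\hat x=\frac1T\sum_{t=1}^Tx_t$.

---

### 2.2 Convergence Analysis

The next two propositions use no property of the learner. Their only requirement on the stopping rule is that it allows at most $D$ corrections.

**Proposition 2.** *With probability at least $1-\delta/2$, all corrections are valid and any returned point satisfies $F(\hat x)\le v+4\varepsilon$.*

*Proof.* There are at most $T+D$ checks, each with at most $(J+1)^2$ runs of Find, and there are at most $TJ$ runs of List. By Proposition 1, (3) and a union bound, the following statements all hold except with probability $\mathrm{poly}(m,D,R,L)\,e^{-L}\le\delta/4$.

- (i) Every class returned by a check at level $j$ has excess greater than $\theta_j$.
- (ii) Whenever $\mathrm{Find}(S_i,j,r_{ij})$ returns nothing in a check, $q(S_i)<r_{ij}/2$ at level $j$.
- (iii) Whenever $\mathrm{List}(S_i,j,r_{ij})$ is run with $q(S_i)<r_{ij}/2$, it returns every class of $S_i$ with excess greater than $3\theta_j$.

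Statement (i) says that all corrections are valid.

Fix a class $k$ and let $e_t=f_k(x_t)-v$. If $e_t>3\varepsilon$, let $a_t$ be the largest $j\le J$ with $e_t>3\theta_j$, and define

$$\pi_t=2^{a_t-J},\qquad I_t=\mathbb 1[j_t\le a_t].$$

If $e_t\le3\varepsilon$, or if the algorithm has stopped, set $\pi_t=I_t=0$.

Conditional on everything before the draw of $j_t$, the variable $I_t$ is Bernoulli with mean $\pi_t$. Its conditional moment satisfies $\mathrm E\,e^{-I_t}=1-(1-e^{-1})\pi_t\le e^{-\pi_t/2}$. Thus $\exp\sum_t(\pi_t/2-I_t)$ is a supermartingale, and Markov's inequality gives

$$\sum_t\pi_t\le2\sum_tI_t+2L\tag{4}$$

except with probability $e^{-L}$. Since $me^{-L}\le\delta/4$, we may assume (4) for every class, together with (i)–(iii).

Suppose that $e_t>3\varepsilon$ and that $k$ is in tier $i$ during the final check of round $t$. Since $r_{i,J-i}=1$, statement (ii) gives $q_k<1/2$ at level $J-i$. By (3), $e_t\le3\theta_{J-i}$, and therefore

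$$a_t<J-i.$$

This has two consequences. First, $a_t<J$, so the maximality of $a_t$ gives

$$e_t\le6\theta_{a_t}=6\varepsilon R\,\pi_t.$$

Second, if $I_t=1$, then $i<J-j_t$ and $e_t>3\theta_{j_t}$. By (ii) and (iii), the sweep lists $k$ and promotes it. A class can be promoted at most $J$ times, so $\sum_tI_t\le J\le L$.

Inequality (4) now gives $\sum_t\pi_t\le4L$. Hence

$$\sum_{t=1}^Te_t\le3\varepsilon T+6\varepsilon R\cdot4L=4\varepsilon T.$$

By convexity, $f_k(\hat x)\le v+4\varepsilon$. ∎

**Proposition 3.** *Let $Q=\sqrt m+56LR$. Let $W_1$ be the sum of the weights of all corrections, and let $W_2$ be the sum of their squares. With probability at least $1-\delta/2$, the number of tests is*

$$O\big(L^4Q\,(R+W_1/R)\big)\ \text{ with quantum search},\qquad O\big(L^4Q^2(R+W_2/R^2)\big)\ \text{ with classical search}.$$

*Proof.* We may draw all $T$ sweep levels in advance. Let $N_j$ be the number equal to $j$. This is a binomial variable with mean at most $24L2^j$, and $\mathrm Ee^{N_j}\le e^{2\mathrm EN_j}$. Thus, except with probability $(J+1)e^{-L}\le\delta/2$,

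$$N_j\le49L\,2^j\quad\text{for all }j.$$

Assume this from now on.

*Tier sizes.* The number of classes that ever enter tier $i+1$ is at most

$$\sum_{j<J-i}N_j\cdot8Lr_{ij}\le392L^2\,4^{J-i}\sum_{j\ge0}2^{-j}=784L^2\,4^{J-i}.$$

Together with $|S_0|\le m$, this shows that at all times

$$|S_i|\le Q^2\,4^{-i},\qquad\text{and hence}\qquad |S_i|/r_{ij}\le(Q2^j/R)^2.\tag{5}$$

*Checks.* By (5) and $Q\ge R$, a quantum Find at level $j$ uses $O(LQ2^j/R)$ tests in any tier. Levels are visited in increasing order, so a check that ends at level $j$ uses $O(L^2Q2^j/R)$ tests. The checks that end in corrections therefore use $O(L^2QW_1/R)$ tests in total. The other checks, of which there are at most $T$, use $O(L^2QT)=O(L^3QR)$.

*Sweeps.* By (5), both $r_{ij}$ and $\sqrt{|S_i|r_{ij}}$ are at most $QR\,2^{-j}4^{-i}$. A sweep at level $j$ thus uses $O(L^2QR2^{-j})$ tests over all tiers. Multiplying by $N_j$ and summing over $j$ gives $O(L^4QR)$.

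*Classical search.* By (5), a check that ends at level $j$ now uses $O(L^2Q^24^j/R^2)$ tests, and any sweep uses $O(L^3Q^2)$. Summing over the corrections and the $T$ rounds gives the second bound. ∎

**Theorem 1.** *Suppose that we have a learner with budget $D$ and an estimator with accuracy $\varepsilon$. Choose $\sqrt D\le R<2\sqrt D$. With probability at least $1-2\delta$, Algorithm 1 either returns a point with $F(\hat x)\le v+4\varepsilon$ or correctly reports $\mathrm{OPT}>v$, and it uses at most $D$ subgradient calls and*

$$\big(\sqrt{mD}+D\big)\cdot\mathrm{polylog}(mD/\delta)$$

*quantum calls to the estimator.*

*Proof.* Every weight lies in $[1,R]$, so there are at most $D$ corrections and $W_1<D+R$. Proposition 3 bounds the number of tests by $O(L^4QR)$, and each test uses $O(L)$ estimates. Proposition 2 gives the guarantee on $\hat x$. If the algorithm reports $\mathrm{OPT}>v$, it has sent valid corrections of total weight at least $D$. The report is then correct by the definition of the budget. ∎

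Aborting any run that exceeds the call bound makes that bound hold in the worst case.

### 2.3 Choosing the Learner

Each algorithm below succeeds with probability at least $2/3$. It runs Algorithm 1 a logarithmic number of times, with $\delta$ small enough for a union bound. We use quantum maximum finding [19], which computes $F(x)$ at a given point with $O(\sqrt m)$ calls and any fixed error probability.

**Corollary 1.** *Suppose that each $f_k$ varies by at most $\Gamma$ on $X$. Suppose also that a deterministic online algorithm guarantees*

$$\sum_{t=1}^N\langle g_t,x_t-x\rangle\le\varepsilon D\tag{6}$$

*for all $N\le D$, all $x\in X$, and all sequences of possible subgradients. Then $\tilde O(\sqrt{mD}+D)$ quantum calls suffice to find $\hat x\in X$ and a distribution $\hat\gamma$ on the classes with*

$$F(\hat x)-\min_{x\in X}\sum_k\hat\gamma_kf_k(x)\le5\varepsilon.$$

*In particular, $F(\hat x)\le\mathrm{OPT}+5\varepsilon$. The hidden factors are polylogarithmic in $m$, $D$ and $2+\Gamma/\varepsilon$.*

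The left-hand side is the duality gap used in [1].

*Proof.* Use the online algorithm as the learner. Consider valid corrections $(k_t,w_t)$, made at points $x_t$, up to the first time $N$ at which their total weight reaches $D$. Then $N\le D$. By convexity and (6), every $x\in X$ satisfies

$$\sum_{t\le N}f_{k_t}(x)\ \ge\ \sum_{t\le N}f_{k_t}(x_t)-\varepsilon D\ >\ Nv.\tag{7}$$

So the empirical distribution of the $k_t$ certifies $\mathrm{OPT}>v$, and the learner has budget $D$.

Choose any $x_0\in X$ as the incumbent, and bisect the interval $[v_-,v_+]=[F(x_0)-\Gamma-6\varepsilon,\ F(x_0)]$. At the midpoint $v$, run Algorithm 1. If it returns a point, that point becomes the incumbent and $v_+=v$. Otherwise set $v_-=v$. Stop when $v_+-v_-\le\varepsilon$.

The incumbent then satisfies $F(\hat x)\le v_-+5\varepsilon$. Since $F(\hat x)\ge F(x_0)-\Gamma$, the lower endpoint has moved at least once. The run that moved it last supplies $\hat\gamma$ through (7). ∎

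We next recall mirror descent [20]. Let $V$ be the Bregman divergence of a regularizer that is 1-strongly convex in some norm, and suppose that $V(x,x_0)\le\Theta$ on $X$. A step of size $\eta$ along $g$, from $x_t$ to $x_{t+1}$, satisfies

$$V(x,x_{t+1})\le V(x,x_t)-\eta\langle g,x_t-x\rangle+\tfrac12\eta^2\|g\|_*^2.\tag{8}$$

We can take $\Theta=1/2$ on the Euclidean unit ball, and $\Theta=\ln s$ on $\mathcal P$ with the $\ell_1$ norm.

**Corollary 2.** *In this setting, suppose that all subgradients have dual norm at most $G$, and let $D_0=1+\Theta G^2/\varepsilon^2$. Then (2) can be solved to accuracy $\varepsilon$ with $\tilde O(\sqrt{mD_0}+D_0)$ quantum calls, or with $\tilde O(mD_0^{1/3}+D_0)$ classical calls.*

*Proof.* It suffices to reach accuracy $5\varepsilon$. Let $D=\lfloor2\Theta G^2/\varepsilon^2\rfloor+1$. Summing (8) with $\eta=\varepsilon/G^2$ gives (6). By strong convexity we can take $\Gamma=2G\sqrt{2\Theta}$. Corollary 1 now gives the quantum bound.

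For the classical bound, answer a correction of weight $w$ with a step of size $w\varepsilon/G^2$. Suppose that $\mathrm{OPT}\le v$, and let $x^*$ be a minimizer. By (8), a valid correction decreases $V(x^*,\cdot)$ by at least $w^2\varepsilon^2/(2G^2)$. Hence $W_2<D$.

We therefore change the stopping rule and report $\mathrm{OPT}>v$ once $W_2\ge D$. This allows at most $D$ corrections and ensures $W_2<D+R^2$. With $D^{1/3}\le R<2D^{1/3}$, Propositions 2 and 3 solve the decision problem with $\tilde O((m+R^2)R)$ classical calls. Compute $F(x_0)$ with $m$ calls and bisect as before. ∎

This proves the first and third upper bounds of the table. On the Euclidean ball, the classical bound is the known rate of [7].

We turn to sampled losses. Let $f_k=\frac1N\sum_{z=1}^Nf_{k,z}$, where $N$ is arbitrary. A *sample call* at $(k,z,x)$ returns the value and a subgradient of $f_{k,z}$ at $x$.

**Corollary 3.** *Suppose that each $f_{k,z}$ is convex on the Euclidean unit ball, with values in $[-2,2]$ and subgradients of norm at most 1. For $\varepsilon\le1$, problem (2) can be solved to accuracy $\varepsilon$ with $\tilde O(\sqrt m/\varepsilon^2+1/\varepsilon^3)$ quantum sample calls.*

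*Proof.* Amplitude estimation [18] gives an estimator that uses $O(1/\varepsilon)$ sample calls. On a correction, the learner draws a fresh uniform $z$. It takes a projected step of size $\varepsilon$ along the resulting subgradient $\hat g_t$, whose conditional mean $g_t$ is a subgradient of $f_{k_t}$.

Let $x^*$ be a minimizer. The martingale differences $\langle g_t-\hat g_t,x_t-x^*\rangle$ are bounded by 4 in absolute value. By (8) and the maximal Azuma inequality, with probability at least $1-\delta$,

$$\sum_{t\le N'}\langle g_t,x_t-x^*\rangle\le\frac1{2\varepsilon}+\frac{\varepsilon D}2+4\sqrt{2D\ln(1/\delta)}\qquad\text{for all }N'\le D.$$

For $D=\lceil512\varepsilon^{-2}\ln(e/\delta)\rceil$, the right-hand side is at most $\varepsilon D$. Argument (7), applied at $x^*$, shows that the learner has budget $D$.

Apply Theorem 1 first with $v=2$ to obtain an incumbent, and then bisect $[-2,2]$. This reaches accuracy $5\varepsilon$ with $\tilde O((\sqrt{mD}+D)/\varepsilon)$ sample calls. ∎

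For ML-MKL, the constant $G$ can grow with $n$. The structure of (1) gives a guarantee that does not involve it.

**Corollary 4.** *For $0<\rho\le1$, a kernel combination with $\max_kH_k(\hat{\mathbf p})\le(1+\rho)\mathrm{OPT}$ can be found with $\tilde O(\sqrt{ms/\rho}+s/\rho)$ quantum SVM calls. The bound does not depend on $n$, $C$ or the kernels.*

*Proof.* Let $\boldsymbol\alpha$ and $\mathbf u$ come from a call at $(k,\mathbf p)$, and let $\lambda\ge1$. Substituting $\boldsymbol\alpha/\lambda$ in (1) shows that

$$\langle\mathbf u,\mathbf q\rangle\le\lambda\langle\mathbf u,\mathbf p\rangle\quad\Longrightarrow\quad H_k(\mathbf q)\ge H_k(\mathbf p)/\lambda.\tag{9}$$

In particular, the conclusion holds whenever $\mathbf q\le\lambda\mathbf p$ coordinatewise.

*The learner.* For a target $v>0$, set $\varepsilon=\rho v$. We use the center of gravity method [20] with deep cuts. The learner keeps a polytope $P$, initially $\mathcal P$, and holds its centroid $\mathbf p$. On a correction $(k,w)$ it sets $\lambda=1+w\rho/3$ and intersects $P$ with

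$$\{\mathbf q:\langle\mathbf u,\mathbf q\rangle\ge\lambda\langle\mathbf u,\mathbf p\rangle\}.$$

It ignores any cut that would leave zero volume.

*A set that survives.* Suppose that $\mathrm{OPT}\le v$, with minimizer $\mathbf p^*$. Let $P^*=(1-\rho/3)\mathbf p^*+(\rho/3)\mathcal P$. By (9), every class $k$ and every $\mathbf q\in P^*$ satisfy

$$H_k(\mathbf q)\le\frac v{1-\rho/3}\le(1+\rho/2)v.$$

A valid correction has

$$\frac{H_k(\mathbf p)}\lambda>\frac{1+w\rho}{1+w\rho/3}\,v\ge(1+\rho/2)v.$$

By (9) again, $\langle\mathbf u,\mathbf q\rangle>\lambda\langle\mathbf u,\mathbf p\rangle$ throughout $P^*$. So $P^*$ survives every valid correction.

*Loss of volume.* Let $\mathbf q$ be uniform in $P$, and let $Y=\langle\mathbf u,\mathbf q\rangle\ge0$. Its mean $\mu=\langle\mathbf u,\mathbf p\rangle$ is positive, because $Y>0$ on $P^*$. The function $y\mapsto\Pr(Y\ge y)$ is log-concave by Prékopa's theorem [23], and it equals 1 at $y=0$. Write $e^{-\kappa}=\Pr(Y\ge\lambda\mu)$ for the fraction of volume kept. Then

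$$\mu\ge\int_0^{\lambda\mu}e^{-\kappa y/(\lambda\mu)}\,dy\ge\frac{\lambda\mu}{1+\kappa},$$

so $\kappa\ge\lambda-1=w\rho/3$. The set $P^*$ has relative volume $(\rho/3)^{s-1}$. The total weight is therefore at most $3(s-1)\rho^{-1}\ln(3/\rho)$, and the learner has budget $D=\lceil3s\rho^{-1}\ln(3/\rho)\rceil$.

*Bisection.* Let $v_0=\max_kH_k(\mathbf 1/s)$. By (9), $\mathrm{OPT}\in[v_0/s,v_0]$. Take $\mathbf 1/s$ as the incumbent, and bisect this interval with Theorem 1 until $v_+\le(1+\rho)v_-$. This takes $O(\log(s/\rho))$ runs. The final incumbent has objective at most $(1+4\rho)(1+\rho)\mathrm{OPT}\le(1+9\rho)\mathrm{OPT}$. Replace $\rho$ by $\rho/9$. ∎

## 3 Lower Bounds

The bounds in this section apply to algorithms that succeed with probability at least $2/3$. They allow superpositions over points as well as indices. For ML-MKL, they hold even if the kernels are known and a call reveals the entire label vector of its class.

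**Theorem 2.**

1. *For 1-Lipschitz convex losses on the Euclidean unit ball, every $m\ge1$ and all sufficiently small $\varepsilon$, accuracy $\varepsilon$ requires $\Omega(\sqrt m/\varepsilon+1/\varepsilon^2)$ quantum calls in some dimension $\tilde O(\varepsilon^{-4})$. If $m\ge1/\varepsilon^2$, the bound holds for affine losses in dimension $O(\varepsilon^{-2})$.*
2. *In the setting of Corollary 3, suppose that $\varepsilon\le1/4$ and that $m$ and the dimension are at least $1/\varepsilon^2$. Then $\Omega(\sqrt m/\varepsilon^2)$ quantum sample calls are required.*
3. *For ML-MKL with $m,s\ge2$ and $\varepsilon\le G/6$, additive error $\varepsilon$ requires $\Omega\big(\sqrt{m\min\{m,s,G^2/\varepsilon^2\}}\big)$ quantum SVM calls. Classical algorithms require $\Omega(m)$ calls, even with $n=4$, $C=1$, two fixed kernels and a fixed $\varepsilon$.*
4. *For ML-MKL with $m\ge s\ge2$, relative error $1/10$ requires $\Omega(\sqrt{ms}/\log s)$ quantum SVM calls.*

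The classical statement rules out the rate claimed in [1]. By Markov's inequality, that rate would solve these instances with $O(m^{2/3}\ln m)$ calls.

### 3.1 A Search Problem

Take $r$ blocks, each containing $b$ classes with sign $+$ and $b$ classes with sign $-$. Blocks and signs are public. Each class holds a hidden string of $N=2h-1$ bits. In each block, exactly one class is *marked* and has $h$ ones, and the others have $h-1$ ones. Let $\sigma_i$ be the sign of the marked class in block $i$.

**Proposition 4.** *Computing $(\sigma_1,\dots,\sigma_r)$ requires $\Omega(rh\sqrt b)$ quantum bit queries.*

*Proof.* We use the adversary bound of Ambainis [21] in the following form. Suppose that a symmetric relation joins only inputs with opposite answers to a decision problem, and that every input has at least $A$ neighbors. Let $l(x,e)$ be the number of neighbors of $x$ that differ from it at position $e$. If $l(x,e)\,l(y,e)\le B$ whenever neighbors $x$ and $y$ differ at $e$, then $\Omega(A/\sqrt B)$ queries are required.

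Apply this to the problem of computing $\prod_i\sigma_i$. To obtain a neighbor, choose a block, change a one to a zero in its marked class, and change a zero to a one in a class of the opposite sign in that block. This relation is symmetric and flips the product. Every input has $A=r\cdot h\cdot bh$ neighbors.

At a position where two neighbors differ, the input holding a one has $l=bh$, and the input holding a zero has $l=h$. So $B=bh^2$, and $A/\sqrt B=rh\sqrt b$. ∎

We now turn this search problem into an instance of (2). Let $\ell_1,\dots,\ell_r$ be affine functions on $X$, and let $\beta>0$. Assume that

$$\text{for every }\sigma\in\{\pm1\}^r\text{ there is }x\in X\text{ with }\sigma_i\ell_i(x)=\beta/2\text{ for all }i.\tag{10}$$

For $m\ge2r$, take $b=\lfloor m/(2r)\rfloor$. Give a class with sign $\varsigma$ in block $i$ the loss

$$f(x)=-\varsigma\,\ell_i(x)+\beta\cdot\mathbb 1[\text{the class is marked}].\tag{11}$$

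Any leftover classes are publicly known unmarked classes.

By (10), $\mathrm{OPT}\le\beta/2$. On the other hand, any point with $F(x)<\beta$ has $\sigma_i\ell_i(x)>0$ for every $i$. Hence a solution with error less than $\beta/2$ reveals all the signs.

### 3.2 Lipschitz Losses

*Proof of Theorem 2(1).* Suppose that $m\ge1/\varepsilon^2$. Take $r=\lfloor1/(4\varepsilon^2)\rfloor$, $\ell_i(x)=x_i$, $\beta=2/\sqrt r$ and $h=1$. Then (10) holds on the unit ball and $\varepsilon<\beta/2$. A call can be simulated with two bit queries, one of them for uncomputation. Proposition 4 gives $\Omega(\sqrt{mr})=\Omega(\sqrt m/\varepsilon)$, and in this range $\sqrt m/\varepsilon\ge1/\varepsilon^2$.

If $m<1/\varepsilon^2$, the term $1/\varepsilon^2$ dominates. By [12, Theorem 5], minimizing a single 1-Lipschitz convex function on the unit ball, in dimension $\tilde O(\varepsilon^{-4})$, requires $\Omega(1/\varepsilon^2)$ quantum value and subgradient queries. Let all $m$ losses equal that function. ∎

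*Proof of Theorem 2(2).* Let $N=2h-1$ be the largest odd integer less than $1/(2\varepsilon)$. Take $r=N^2$ and $\beta=1/N$. Then $m\ge2r$, and (10) holds with $\ell_i(x)=x_i$.

For a class $k$ with sign $\varsigma$ in block $i$, let $f_{k,z}(x)$ be $-\varsigma x_i$ plus the $z$th hidden bit of the class. The average over $z$ is (11) plus the constant $(h-1)/N$. A sample call costs two bit queries, and $\varepsilon<\beta/2$. Proposition 4 gives $\Omega(h\sqrt{mr})=\Omega(\sqrt m/\varepsilon^2)$. ∎

### 3.3 Kernel Instances

Let $\{\mathbf y^\tau\}$ be mutually orthogonal vectors in $\{\pm1\}^n$, such as rows of a Hadamard matrix. Consider the kernels

$$\mathbf K^a=\sum_\tau c_{\tau,a}\,\mathbf y^\tau(\mathbf y^\tau)^\top,\qquad c_{\tau,a}\ge0.$$

A class with label vector $\mathbf y^\tau$ then has the objective

$$H(\mathbf p)=\max_{0\le A\le Cn}\ A-\tfrac12\langle\mathbf c_\tau,\mathbf p\rangle A^2.\tag{12}$$

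To see this, put $A=\boldsymbol\alpha^\top\mathbf 1$ in (1). The term $\tau$ contributes $\langle\mathbf c_\tau,\mathbf p\rangle A^2$ to the quadratic form. The other terms are nonnegative, and they vanish at $\boldsymbol\alpha=(A/n)\mathbf 1$.

*Proof of Theorem 2(3).* Let $r$ be the largest power of two not exceeding $\min\{m/2,\ s/2,\ G^2/(32\varepsilon^2)\}$. Let $\mathbf v_1,\dots,\mathbf v_{2r}$ be the rows of a Hadamard matrix of order $r$ together with their negatives, and let $\mathbf v_a=0$ for $a>2r$.

The coefficients of a unit vector in the Hadamard basis have $\ell_2$ norm $1/\sqrt r$, and hence $\ell_1$ norm at most 1. So the convex hull of the $\mathbf v_a$ contains the Euclidean unit ball. Condition (10) therefore holds on $\mathcal P$ with $\ell_i(\mathbf p)=\sum_ap_av_{a,i}$ and $\beta=2/\sqrt r$.

Take $h=1$, $n=4r$ and $C=2G/n$. A class has the *type* $\tau=(i,\varsigma,z)$, consisting of its block, its sign and its hidden bit. Assign the rows of a Hadamard matrix of order $n$ to the $4r$ types as label vectors, and set

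$$c_{\tau,a}=\frac{3+\varsigma v_{a,i}-\beta z}{4Cn}\in\Big[0,\frac1{Cn}\Big].$$

These kernels do not depend on the hidden input. The maximum in (12) is attained at $A=Cn$. Thus $u_a\le Cn/2=G$, and

$$H(\mathbf p)=\frac G4\big(5-\varsigma\ell_i(\mathbf p)+\beta z\big).$$

This is an increasing affine function of (11). Since $\varepsilon<(G/4)(\beta/2)$, a solution reveals all the signs. Proposition 4 gives $\Omega(\sqrt{mr})$.

For the classical bound, take $r=1$, $s=2$, $G=2$ and $\varepsilon=1/3$, so that $n=4$ and $C=1$. Choose the marked class uniformly among the $2b$ classes. Fix the algorithm's random choices, and consider the at most $q$ classes it would inspect if it saw no mark. Unless the mark is among them, the algorithm outputs a fixed sign. It therefore succeeds with probability at most $1/2+q/(2b)$, which forces $q\ge b/3=\Omega(m)$. ∎

*Proof of Theorem 2(4).* Let $r$ be the largest power of two not exceeding $s/2$. Take $h=1$, $n=4r$ and $C=1$. Choose orthogonal label vectors $\mathbf y^0$ and $\mathbf y^{(i,\varsigma)}$, for $i\le r$ and $\varsigma=\pm$. Unmarked classes have labels $\mathbf y^0$, and the marked class of block $i$ has labels $\mathbf y^{(i,\sigma_i)}$. For each pair $a=(i,\varsigma)$, let

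$$\mathbf K^a=\mathbf y^a(\mathbf y^a)^\top+\mathbf y^0(\mathbf y^0)^\top.$$

Any remaining kernels equal $\mathbf y^0(\mathbf y^0)^\top$.

By (12), unmarked classes have objective $1/2$. The marked class of block $i$ has an objective that is decreasing in $p_{(i,\sigma_i)}$, and that equals $1/(2p_{(i,\sigma_i)})$ when this weight is at least $1/n$. Hence $\mathrm{OPT}\le r/2$.

A solution with relative error $1/10$ must put weight at least $1/(1.1r)$ on each of the $r$ correct kernels. This leaves total weight at most $1/11$ for the others. Guessing the heavier sign in each block is therefore correct in at least $90\%$ of the blocks.

To amplify this, randomize the input before running the algorithm. Permute the classes within each half-block, swap the two halves of each block with probability $1/2$, and permute the blocks. The resulting input is uniformly distributed and independent of the block permutation. Each original sign is thus recovered with probability at least $\frac23\cdot\frac9{10}=0.6$.

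Majority votes over $O(\log2r)$ independent runs recover all the signs with probability at least $2/3$. By Proposition 4, one run needs $\Omega(\sqrt{mr}/\log2r)$ calls. ∎

## 4 Conclusion and Future Work

Minimizing the worst of $m$ Lipschitz convex losses on a high-dimensional unit ball takes $\tilde\Theta(\sqrt m/\varepsilon+1/\varepsilon^2)$ quantum calls. For minimax ML-MKL, a sublinear number of SVM calls is impossible classically. Quantumly, $\tilde\Theta(\sqrt{ms})$ calls are necessary and sufficient at small fixed relative error when $m\ge s$. Both upper bounds follow from one reduction to online learning.

Several questions remain. Our bounds for sampled losses do not match when $m<1/\varepsilon^2$, and we have not determined the effect of smoothness in that range. We do not claim that the dependence on $\rho$ in Corollary 4 is optimal. Its learner also computes exact centroids, which cost no SVM calls but are expensive in time. Finally, we have not optimized the logarithmic factors, which would matter in any implementation.
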